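\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Batch Allocation with Interference Cancellation: How Close Can Random Access Come to TDMA?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wireless federated learning, unequal batch sizes let some devices upload while others are still computing. Song and Jeon proved that a step-wise allocation is optimal under time-division multiple access (TDMA), where an iteration with $N$ devices exceeds the average computing time by about $N/2$ slots. They also applied it to random access (RA) with a fixed transmission probability $p$. We determine how far their RA scheme improves when the devices keep the same protocol and the server performs successive interference cancellation. Minimized over all allocations and all $p\in(0,1)$, the expected excess is $N/2+\Theta(N^{3/4}\sqrt{\ln N})$. Thus RA matches TDMA to first order, which neither batch allocation nor cancellation achieves alone. The bound is attained by a step-wise allocation, and also when the devices draw their batch sizes independently. The upper bound comes from an explicit logistic decoding wave of throughput one. The matching lower bound shows that any allocation with less slack jams the decoder too often.
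\end{abstract}

\begin{IEEEkeywords}
Batch allocation, federated learning, lower bounds, slotted ALOHA, successive interference cancellation.
\end{IEEEkeywords}

\section{Introduction}
Federated learning trains a model on data that stay on many devices \cite{McMahan}. In each iteration, the devices compute updates from batches of samples and send them to a server. When they share a wireless channel, collecting the updates can take as long as computing them.

Batch sizes are one means of shortening an iteration. They have been optimized together with uplink resources \cite{Ren} and adapted to heterogeneous devices \cite{Yang}. The sharing of an uplink between learning and random access (RA) traffic is studied in \cite{Perin}.

Song and Jeon \cite{SongJeon} observed that unequal batches help even identical devices, because they spread out the times at which updates become ready. They proved that an arithmetic progression of batch sizes, called the step-wise allocation, is optimal under time-division multiple access (TDMA). For RA with a fixed transmission probability $p$, they analyzed two and three devices and tuned the step numerically for larger systems. RA remained slower than TDMA in their experiments. We ask how much of this difference can be removed without changing the protocol of the devices.

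The receiver in \cite{SongJeon} discards collided slots. A receiver can instead store them and subtract the packets that it decodes later. This is successive interference cancellation (SIC), the basis of coded slotted ALOHA \cite{Casini,Liva}. Its throughput approaches one packet per slot if the number of repetitions follows a suitably designed distribution \cite{Narayanan}. With one constant transmission probability and a common starting time, the scheme is known as frameless ALOHA. Its asymptotic throughput is about $0.874$, and at that point a positive fraction of the users is still undecoded \cite{Stefanovic}. A finite-length analysis is given in \cite{Lazaro}.

The closest work to ours concerns spatial coupling. Liva \emph{et al.} \cite{LivaSC} raised the decoding threshold by coupling successive frames. Sandgren \emph{et al.} \cite{Sandgren} showed by density evolution that users who join at different times produce a similar effect. In both works, a user places a chosen number of replicas in a finite window, and performance is measured by packet loss or decoding thresholds. In our problem the only access parameter is $p$, and the starting times are design variables. Moreover, the server needs every packet, so exponentially rare decoding failures can dominate the expected time.

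We measure an allocation by its \emph{overhead}, the expected iteration time minus the average computing time. With $N$ devices, the optimal TDMA overhead is $N/2+O(1)$ \cite{SongJeon}. This paper makes the following contributions.
\begin{itemize}
\item For RA with SIC, every allocation and every $p\in(0,1)$ have overhead at least $N/2+c\,\psi(N,p)$, where $c>0$ is an absolute constant and
\begin{align}
\psi(N,p)=\frac{\ln N}{p}+\min\{N,\,pN^{3/2}\}. \label{eq:psi}
\end{align}
\item For every $p\le 1/(50\sqrt N)$, a step-wise allocation has overhead $N/2+O(\psi(N,p))$, provided that the total batch is large enough to form the steps. The minimum overhead is therefore
\begin{align*}
\frac N2+\Theta\big(N^{3/4}\sqrt{\ln N}\big).
\end{align*}
\item The upper bound needs no slot-level coordination. It also holds for independent random batch sizes, and it tolerates errors of order $\sqrt N$ slots in the computing times.
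\item Both ingredients are needed. For every $p\in(0,1)$, the overhead is at least $(e/2-o(1))N$ without SIC, and it is $\Omega(N\ln N/\ln\ln N)$ with SIC and equal batches.
\end{itemize}

Several of our tools have earlier sources. We reveal the decoder one packet at a time, as in the analysis of LT codes \cite{Luby}, and draw thresholds in advance, as in Sellke's construction for epidemics \cite{Sellke}. Decoding waves and potential functions come from the theory of spatial coupling \cite{Kudekar,Yedla}. The saturation of ALOHA without SIC was described in \cite{Carleial} and studied by a change of measure in \cite{Cottrell}. We prove everything that we use from these methods.

Section~\ref{sec:model} states the problem. Section~\ref{sec:set} derives tail bounds for the set of undecoded devices, and Section~\ref{sec:time} turns them into bounds on the iteration time. Section~\ref{sec:opt} proves the main theorems, and Section~\ref{sec:concl} concludes.

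\section{Problem Formulation}\label{sec:model}
\subsection{Federated Learning System}
We use the system of \cite{SongJeon}. In each iteration, device $n\in[1:N]$ processes $B_n\ge0$ samples at $\rho$ samples per slot, where $\sum_nB_n=B$. Its computing time is $r_n=\lceil B_n/\rho\rceil$, and the devices are numbered so that $r_1\le\dots\le r_N$. The devices that have finished computing before slot $t$ form the set
\begin{align*}
A_t=\{n: r_n<t\}.
\end{align*}
Batch sizes may be real numbers. Rounding is covered by Remark~\ref{rem:robust}.

The server waits for all $N$ updates and averages them with weights $B_n/B$. For independent samples from a common distribution, the result is a stochastic gradient step with $B$ samples, however they are split. The number of iterations then does not depend on the allocation, and minimizing the completion time amounts to minimizing the expected duration of one iteration.

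\subsection{Random Access with SIC}
An update occupies one slot. From slot $r_n+1$ onward, device $n$ transmits independently with probability $p\in(0,1)$ in each slot until it is decoded. We write
\begin{align*}
q=1-p,\qquad \kappa=\ln(1/q),\qquad s_m=mpq^{m-1},
\end{align*}
and note that $p\le\kappa\le p/q$.

We adopt the usual ideal model of SIC \cite{Liva,Stefanovic}. The server stores all slots of the iteration. Whenever exactly one packet of a stored slot is unknown, the server decodes it and cancels all its copies. It can locate the copies from a seed carried in the packet.

Since decoded packets are cancelled, we may assume that devices never stop transmitting. Let $E_t$ be the set of transmitters in slot $t$. The sets $E_t$ are independent, and $E_t$ contains each member of $A_t$ independently with probability $p$. Let $R_\tau$ be the set of devices that are undecoded after slot $\tau$. The iteration time is
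\begin{align*}
T=\min\{\tau:R_\tau=\emptyset\}.
\end{align*}

A set $S\subseteq[1:N]$ is a \emph{stopping set} at time $\tau$ if $|E_t\cap S|\ne1$ for all $t\le\tau$ \cite{Di}. The set $R_\tau$ is a stopping set. It contains every other one, because no member of a stopping set can be the first of that set to be decoded. In particular, deleting devices from the system cannot increase $T$.

Two further facts will be used. First, each slot yields at most one packet, and devices $n,\dots,N$ are decoded from slots after $r_n$. Hence
\begin{align}
T\ge r_n+N-n+1\quad\text{for all } n. \label{eq:count}
\end{align}
Second, the undecoded set shrinks in a slot exactly when one of its members transmits and the others are silent. Hence, for $\tau\ge r_N$ and $m\ge1$,
\begin{align}
\frac{q^{-(m-1)}}{N}\le\frac1{s_m}&\le\E\big[T-\tau\,\big|\,|R_\tau|=m\big]\nonumber\\
&\le\sum_{j=1}^m\frac1{s_j}\le q^{-m}\,\frac{1+\ln N}{p}. \label{eq:drain}
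\end{align}

\subsection{Minimization of Completion Time}
The overhead of an allocation is
\begin{align*}
H=\E[T]-\frac{B}{\rho N}.
\end{align*}
We also admit random allocations that are independent of the transmission decisions and satisfy $\E[\sum_nB_n]=B$.

For a deterministic allocation, define the slack of device $n$ by $\sigma_n=\E[T]-r_n-(N-n+1)$. It is nonnegative by \eqref{eq:count}. Since $r_n\ge B_n/\rho$,
\begin{align}
H\ge\E[T]-\frac1N\sum_{n=1}^Nr_n=\frac{N+1}2+\frac1N\sum_{n=1}^N\sigma_n. \label{eq:slack}
\end{align}
Inequality \eqref{eq:count} also holds under TDMA. For $B>\rho N(N+1)/2$, the step-wise TDMA allocation attains $(N+1)/2$ to within one slot \cite[Th.~2]{SongJeon}.

\begin{remark}
We exclude $p=1$ because access is then deterministic. With distinct computing times it is TDMA, and a single tie gives $T=\infty$, with or without SIC. \hfill$\lozenge$
\end{remark}

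All asymptotic statements refer to $N\to\infty$. They are uniform in the allocation and in the stated range of $p$.

\section{Characterization of the Undecoded Set}\label{sec:set}
This section describes $R_\tau$, for a fixed $\tau$, by one independent threshold per slot. Let $K+1$ be the position of the second success in a sequence of Bernoulli($p$) trials. Then $\Pr[K=k]=kp^2q^{k-1}$ for $k\ge1$. For integers $m\ge1$,
\begin{align}
\Pr[K<m]&=\Pr[\mathrm{Bin}(m,p)\ge2]=:v_m, \label{eq:Ktail}\\
\E\left[\frac{\one\{K\ge m\}}{K}\right]&=pq^{m-1}. \label{eq:Kmean}
\end{align}

Let $K_1,\dots,K_\tau$ be independent copies of $K$. The \emph{threshold process} maintains a set $U$ of devices, some of which are marked. Initially $U=[1:N]$ and no device is marked. With $m_t=|U\cap A_t|$, the process repeatedly applies the first applicable rule below.
\begin{enumerate}
\item If some slot $t\le\tau$ has not fired and satisfies $m_t\le K_t$, then the first such slot \emph{fires}. It marks at most one device, choosing each member of $U\cap A_t$ with probability $1/K_t$ by fresh randomness. The chosen device may already be marked.
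\item If $U$ contains a marked device, then the first one is removed from $U$.
\item Otherwise, the process stops.
\end{enumerate}

\begin{lemma}\label{lem:rep}
The final set $U$ of the threshold process has the same distribution as $R_\tau$.
\end{lemma}
\begin{IEEEproof}
SIC on the first $\tau$ slots can be run in the same format. Slot $t$ fires once $|E_t\cap U|\le1$, and it marks the member of $E_t\cap U$ if there is one. This run ends with $U=R_\tau$. We show that the record of firings and marks has the same law in both processes.

Before the first removal, the slots behave independently in both processes. By \eqref{eq:Ktail} and \eqref{eq:Kmean}, a slot with $m_t=m\ge1$ stays unfired with probability $v_m$ and marks a given member of $A_t$ with probability $pq^{m-1}$. A slot with $m_t=0$ fires and marks nothing.

Now fix the record up to the moment just before a removal. The record determines the successive sets $U$, so it is an intersection of one event per slot. For an unfired slot, this event is $|E_t\cap U|\ge2$ under SIC and $K_t<m_t$ in the threshold process. The unfired slots are therefore conditionally independent.

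Let $n$ be the device to be removed, and consider an unfired slot with $m_t=m$. If $n\notin A_t$, the slot stays unfired. Otherwise, it fires and marks a given $n'\in (U\cap A_t)\setminus\{n\}$ with the same probability in both processes, because
\begin{align*}
\frac{\Pr[E_t\cap U=\{n,n'\}]}{v_m}=\frac{p^2q^{m-2}}{v_m}=\frac{\Pr[K=m-1]}{(m-1)v_m}.
\end{align*}
In neither process can it fire without marking. Induction on the number of removals proves the lemma.
\end{IEEEproof}

From now on, we identify $R_\tau$ with the final set $U$. The next two lemmas bound it from above and from below.

\begin{lemma}\label{lem:up}
Let $f_1,\dots,f_\tau>0$, and let $\cG$ be the event that $|R_\tau\cap A_t|\le f_t$ for all $t\le\tau$. Put
\begin{align*}
x_n=\exp\Big(-p\sum_{r_n<t\le\tau}q^{f_t}\Big).
\end{align*}
Then, for every $A\subseteq[1:N]$ and all $h,D>0$,
\begin{align*}
\Pr\Big[\cG,\ |R_\tau\cap A|>(1+h)\Big(\sum_{n\in A}x_n+D\Big)\Big]\le e^{-hD}.
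\end{align*}
\end{lemma}
\begin{IEEEproof}
We first show that every set $S$ satisfies
\begin{align}
\Pr[\cG,\ S\subseteq R_\tau]\le\prod_{n\in S}x_n. \label{eq:prod}
\end{align}
We may assume that $|S\cap A_t|\le f_t$ for all $t$, since otherwise the event is empty. Condition on the thresholds and let $F=\{t:K_t\ge f_t\}$. Consider
\begin{align*}
\one\{\text{no member of $S$ is marked}\}\prod_{t\in F\text{ unfired}}\Big(1-\frac{|S\cap A_t|}{K_t}\Big).
\end{align*}
This quantity is nonnegative. Its expectation is preserved when a slot of $F$ fires, and no other step increases it. On the event in \eqref{eq:prod}, every slot of $F$ fires and $S$ is never marked, so the final value is $1$. The conditional probability of the event is thus at most the initial value. Averaging over the thresholds with \eqref{eq:Kmean} gives the bound
\begin{align*}
\prod_{t\le\tau}\big(1-|S\cap A_t|\,pq^{\lceil f_t\rceil-1}\big)\le\prod_{n\in S}x_n.
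\end{align*}

Expanding the moment generating function as in \cite{Panconesi}, we obtain
\begin{align*}
\E\big[\one_{\cG}(1+h)^{|R_\tau\cap A|}\big]&=\sum_{S\subseteq A}h^{|S|}\Pr[\cG,\ S\subseteq R_\tau]\\
&\le\exp\Big(h\sum_{n\in A}x_n\Big).
\end{align*}
Markov's inequality and $\ln(1+h)\ge h/(1+h)$ give the claim.
\end{IEEEproof}

\begin{lemma}\label{lem:low}
Let $f_1,\dots,f_\tau$ be real numbers. Condition on the thresholds, let $F=\{t\le\tau:K_t\ge f_t\}$, and put
\begin{align}
X_n=\prod_{t\in F,\ t>r_n}\Big(1-\frac1{K_t}\Big). \label{eq:X}
\end{align}
Suppose that $h\in(0,1)$, $D>0$, and
\begin{align*}
f_t\le(1-h)\Big(\sum_{n\in A_t}X_n-D\Big)\quad\text{for all } t\le\tau.
\end{align*}
Then, with conditional probability at least $1-\tau e^{-hD}$, we have $|R_\tau\cap A_t|\ge f_t$ for all $t\le\tau$.
\end{lemma}
\begin{IEEEproof}
Modify the process by forbidding the slots outside $F$ to fire. Let $Z_t$ be the final value of $m_t$ in the modified process. If $Z_t\ge f_t$ for all $t$, then $m_t>K_t$ throughout the run for every $t\notin F$, and the two processes coincide. It therefore suffices to show that $\Pr[Z_s<f_s]\le e^{-hD}$ for each $s$ with $f_s>0$.

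At any stage, let $X_n'$ be the product \eqref{eq:X} restricted to the unfired slots. Let $V$ be the product of $1-hX_n'$ over the devices of $A_s$ that have never been marked. Suppose that slot $t$ fires, let $I$ be the set of these devices that lie in $A_t$, and let $X_n''$ be the updated products. Only the factors indexed by $I$ change. Their expected product after the firing is
\begin{align*}
&\prod_{n\in I}(1-hX_n'')+\sum_{j\in I}\frac{hX_j''}{K_t}\prod_{n\in I\setminus\{j\}}(1-hX_n'')\\
&\quad\le\prod_{n\in I}\Big(1-hX_n''+\frac{hX_n''}{K_t}\Big)=\prod_{n\in I}(1-hX_n').
\end{align*}
Hence $V$ is a supermartingale. Its final value is at least $(1-h)^{Z_s}$, so
\begin{align*}
\Pr[Z_s<f_s]\le(1-h)^{-f_s}\exp\Big(-h\sum_{n\in A_s}X_n\Big)\le e^{-hD}.
\end{align*}
The last step uses $-\ln(1-h)\le h/(1-h)$.
\end{IEEEproof}

\section{Analysis on Iteration Time}\label{sec:time}
\subsection{Upper Bound on Iteration Time}
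An informal calculation motivates the next proof. Measure time in units of $1/p$ slots, and let devices finish computing at rate $\lambda$ per slot. Let $x(t)$ be the undecoded fraction of those that finish at time $t$, and let $y(t)$ be the mean number of undecoded packets in a slot at time $t$. Lemma~\ref{lem:up} suggests
\begin{align*}
y'=\lambda x,\qquad (\ln x)'=e^{-y}.
\end{align*}
At $\lambda=1$, every translate of $y=\ln(1+e^t)$, $x=1/(1+e^{-t})$ is a solution. We show that, for $\lambda$ slightly below one, the decoder pushes this logistic profile through the whole population.

\begin{proposition}\label{prop:wave}
Let $2p\le\epsilon\le1/20$ and $\lambda=e^{-7\epsilon}$. Suppose that, for all $\ell\ge1$, every set of $\ell$ consecutive integers contains $r_n$ for at most $\lambda\ell+\epsilon/p$ devices $n$. Let $\tau=r_N+1+\lceil(2/p)\ln(1/\epsilon)\rceil$. Then
\begin{align}
\Pr[|R_\tau|>1/\kappa]\le(\tau-r_1)^2e^{-\epsilon^2/p} \label{eq:fail}
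\end{align}
and
\begin{align}
\E[T]\le\tau+\frac{1+\ln N}{p}\Big(e+(\tau-r_1)^2e^{\kappa N-\epsilon^2/p}\Big). \label{eq:upper}
\end{align}
\end{proposition}
\begin{IEEEproof}
We have $\kappa\le(1+\epsilon)p$. Put $\beta=pe^{-4\epsilon}\ge p/2$ and
\begin{align*}
w(s)=\ln(1+e^{\beta s}),\qquad \xi(s)=\frac1{1+e^{-\beta s}}.
\end{align*}
Both functions increase, and they satisfy $w'=\beta\xi$ and $(\ln\xi)'=\beta e^{-w}$. For an integer $\theta$, let $\cG_\theta$ be the event that
\begin{align*}
|R_\tau\cap A_t|\le f^\theta_t:=\frac{w(t-\theta)+4\epsilon}{\kappa}\quad\text{for all } t\le\tau.
\end{align*}
The event $\cG_{r_1}$ always holds. Indeed, $A_t$ is empty for $t\le r_1$, and $|A_t|\le\lambda(t-r_1)+\epsilon/p\le f_t^{r_1}$ for $t>r_1$, since $w(s)\ge\beta s$ and $\beta/\kappa\ge\lambda$.

Fix $\theta\in[r_1:r_N]$, and let $x_n$ be the numbers of Lemma~\ref{lem:up} for $f^\theta$. Since $pq^{f_t^\theta}=\beta e^{-w(t-\theta)}$ decreases in $t$,
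\begin{align*}
\ln\frac1{x_n}\ge\int_{r_n+1}^{\tau}\beta e^{-w(s-\theta)}\,ds=\ln\frac{\xi(\tau-\theta)}{\xi(r_n+1-\theta)}.
\end{align*}
The choice of $\tau$ gives $1/\xi(\tau-\theta)\le1+\epsilon$. Hence
\begin{align*}
x_n\le(1+\epsilon)\,\xi(r_n+1-\theta).
\end{align*}
Write $d_s=\xi(s-\theta)-\xi(s-1-\theta)\ge0$ for integers $s$. By the hypothesis on the computing times,
\begin{align*}
\sum_{n\in A_t}\xi(r_n+1-\theta)&=\sum_{s\le t}d_s\,|\{n:s\le r_n+1\le t\}|\\
&\le\lambda\sum_{s\le t}\xi(s-\theta)+\frac\epsilon p\\
&\le\frac\lambda\beta\,w(t-1-\theta)+2+\frac\epsilon p.
\end{align*}
In the last line, the terms $s=t-1,t$ are bounded by $1$ and the others by an integral. Using $2\le\epsilon/p$, we obtain
\begin{align*}
&(1+\epsilon)\Big(\sum_{n\in A_t}x_n+\frac\epsilon p\Big)\\
&\quad\le\frac{(1+\epsilon)^3}{\kappa}\big(e^{-3\epsilon}w(t-1-\theta)+3\epsilon\big)\le f_t^{\theta+1}.
\end{align*}
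Apply Lemma~\ref{lem:up} with $h=\epsilon$ and $D=\epsilon/p$ to each nonempty $A_t$. This gives
\begin{align*}
\Pr[\cG_\theta\setminus\cG_{\theta+1}]\le(\tau-r_1)e^{-\epsilon^2/p}.
\end{align*}
There are at most $\tau-r_1$ values of $\theta$. On $\cG_{r_N+1}$, the choice $t=r_N+1$ yields $|R_\tau|\le(\ln2+4\epsilon)/\kappa\le1/\kappa$. This proves \eqref{eq:fail}, and \eqref{eq:upper} follows from \eqref{eq:drain}.
\end{IEEEproof}

\subsection{Lower Bounds on Iteration Time}
In this subsection the computing times are arbitrary. We shift time so that $r_1=0$ and write $\sigma=\sigma_1=\E[T]-N$. We first dispose of large $p$.

\begin{lemma}\label{lem:large}
Fix $\Gamma\ge1$. For large $N$ and $N^{-1/4}\le p<1$, we have $\E[T]>\Gamma N$.
\end{lemma}
\begin{IEEEproof}
Suppose that $\E[T]\le\Gamma N$, so that $r_N\le\Gamma N$. Let $i$ maximize $r_i-2\Gamma i$. Comparison with index $1$ gives $i\le N/2+1$, and comparison with index $i+j$ gives $r_{i+j}-r_i\le2\Gamma j$. Thus $S=[i:N]$ has at least $N/2$ members. For each $j\ge1$, at most $2\Gamma j$ slots $t\le r_N$ satisfy $|S\cap A_t|=j$.

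For $j\ge2$ we have $s_j\le1/2$, and hence $1-s_j\ge e^{-2s_j}$. Also, $\sum_jjs_j=(1+q)/p^2$. Therefore $S$ is a stopping set at time $r_N$ with probability at least
\begin{align*}
\prod_{j\ge1}(1-s_j)^{2\Gamma j}\ge q^{2\Gamma}e^{-8\Gamma/p^2}.
\end{align*}
By \eqref{eq:drain},
\begin{align*}
\E[T]\ge\frac1N\exp\Big(\kappa\Big(\frac N2-1-2\Gamma\Big)-8\Gamma\sqrt N\Big).
\end{align*}
Since $\kappa\ge N^{-1/4}$, this exceeds $\Gamma N$ for large $N$, a contradiction.
\end{IEEEproof}

For small $p$, the server must wait for the last devices to transmit at all, and a constant fraction of the slots in this period is wasted.

\begin{lemma}\label{lem:end}
For large $N$ and $p\le N^{-1/4}$, we have $\sigma\ge(\ln N)/(100p)$.
\end{lemma}
\begin{IEEEproof}
Put $k=\lceil N^{1/8}\rceil$, $r=r_{N-k+1}$, and
\begin{align*}
L=\Big\lfloor\frac{\ln k}{2\kappa}\Big\rfloor=(1+o(1))\frac{\ln N}{16p},\qquad \tau=N+\lfloor L/4\rfloor.
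\end{align*}
Since $T\ge N$, we have $\sigma\ge(L/4)\Pr[T>\tau]$. It suffices to show that $\Pr[T\le\tau]=o(1)$.

Suppose first that $\tau\le r+L$. Each of the last $k$ devices then has at most $L$ opportunities to transmit by slot $\tau$. All of them transmit with probability at most $(1-q^L)^k\le e^{-\sqrt k}$.

Suppose next that $\tau>r+L$. Let $u=\lceil3/p\rceil$, so that $u=o(L)$ and $N>3L/4>u$. If the threshold process empties $U$, consider the moment at which $|U|$ first equals $u$. At least $N-u$ slots have fired by then. Up to this moment, every slot $t>r$ has had $m_t>u-k\ge2/p$. Let $Z$ be the number of slots $t\in[r+1:r+L]$ with $K_t\le2/p$. None of them has fired, so $N-u\le\tau-Z$, which gives $Z\le L/4+u$.

By \eqref{eq:Ktail}, $Z$ is binomial with $L$ trials and success probability $1-3e^{-2}+o(1)>1/2$. Hence $\Pr[Z\le L/4+u]=o(1)$.
\end{IEEEproof}

It remains to treat the range
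\begin{align}
90N^{-3/4}\sqrt{\ln N}\le p\le N^{-1/4}. \label{eq:range}
\end{align}
We will show that, when the slack is small, a slight bias in the thresholds of only $O(1/p)$ slots jams the decoder. Put
\begin{align*}
\delta=\frac{\min\{1,p\sqrt N\}}{30},\qquad\eta=\frac\delta{\ln N},\qquad a=pe^{-3\eta}.
\end{align*}
For large $N$, condition \eqref{eq:range} implies
\begin{align}
\frac{\delta^2}p\le\frac{pN}{900},\qquad\frac{3\ln N}p\le\frac{\delta N}{80},\qquad\frac\eta{\sqrt p}\ge N^{1/9}. \label{eq:par}
\end{align}
Let $\phi(y)=\sin^2(\pi y)$ on $[1,2]$ and $\phi(y)=0$ elsewhere. For $y\ge0$, define
\begin{align*}
g(y)=e^{6\eta}\big(1-\delta\phi(y)\big)e^{-y},\qquad G(y)=\int_y^\infty g(z)\,dz.
\end{align*}
The function $\phi$ is continuously differentiable, with $|\phi'|\le\pi$ and $\int\phi(y)e^{-y}dy\ge e^{-2}/2$. Since $\eta=o(\delta)$, for large $N$ we have
\begin{align}
g(y)\le2e^{-y},\quad -g'(y)\ge\frac{e^{-y}}2,\quad G(0)\le1-\frac\delta{20}. \label{eq:g}
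\end{align}

The following deterministic lemma finds the slots to be biased. It requires no regularity of the computing times.

\begin{lemma}\label{lem:fixed}
Assume \eqref{eq:range} and $\sigma\le\delta N/80$, and let $\tau=r_N+1$. For large $N$, there exist $x_1,\dots,x_N\in(0,1]$ such that $y_t=a\sum_{n\in A_t}x_n$ satisfies the following.
\begin{enumerate}
\item[(a)] $\ln(1/x_n)=a\sum_{r_n<t\le\tau}g(y_t)$ for every $n$.
\item[(b)] The set $W=\{t\le\tau:1\le y_t\le2\}$ has at most $30/p$ members.
\item[(c)] $\sum_nx_n\ge0.49N$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Regard $y_t$ as a function of $x\in[0,\infty)^N$, and define
\begin{align*}
\Phi(x)=\sum_{t=1}^\tau G(y_t)+\sum_{n=1}^N(x_n-x_n\ln x_n).
\end{align*}
This function is continuous and tends to $-\infty$ as $\|x\|\to\infty$. Let $x$ be a global maximizer. Its coordinates are positive, because $\partial\Phi/\partial x_n\to+\infty$ as $x_n\to0$. The equations $\partial\Phi/\partial x_n=0$ are exactly (a), and they imply $x_n\le1$.

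For (b), suppose that $W$ is nonempty and let $t'=\max W$. The second derivative of $\Phi$ in the direction $(x_n\one\{n\in A_{t'}\})_n$ is nonpositive. This means that
\begin{align*}
\sum_{t=1}^\tau-g'(y_t)\min\{y_t,y_{t'}\}^2\le\sum_{n\in A_{t'}}x_n\le\frac2a.
\end{align*}
All terms on the left are nonnegative, and each $t\in W$ contributes at least $e^{-2}/2$. Hence $|W|\le4e^2/a\le30/p$.

For (c), note that \eqref{eq:count} gives $r_n\le n-1+\sigma$. In particular, $\tau\le N+\sigma\le2N$. Let $t^*$ be the last $t\in[0:\tau]$ with $y_t\le2\ln N$, where $y_0=0$, and let $n^*=|A_{t^*}|$. Then
\begin{align}
t^*\le n^*+\sigma. \label{eq:tstar}
\end{align}
This follows from $t^*\le r_{n^*+1}$ if $n^*<N$, and from $t^*\le\tau$ otherwise.

By (a), $-\sum_nx_n\ln x_n=\sum_ty_tg(y_t)$. Since $g$ decreases, $G(y)+yg(y)\le G(0)$. We also have $G(y)+yg(y)\le2(1+y)e^{-y}$, whose sum over the slots $t>t^*$ is at most $1$ for large $N$. Therefore
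\begin{align*}
N&\le\Phi(1,\dots,1)\le\Phi(x)\\
&=\sum_{t=1}^\tau\big(G(y_t)+y_tg(y_t)\big)+\sum_{n=1}^Nx_n\\
&\le\Big(1-\frac\delta{20}\Big)t^*+1+\frac{2\ln N}a+N-n^*.
\end{align*}
Together with \eqref{eq:tstar} and \eqref{eq:par}, this yields
\begin{align*}
\frac{\delta}{20}\,n^*\le\sigma+\frac{3\ln N}p\le\frac{\delta N}{40},
\end{align*}
so $n^*\le N/2$. Every device $n>n^*$ has $r_n\ge t^*$. For such a device, (a) gives $\ln(1/x_n)\le2a\tau N^{-2}\le4/N$. This proves (c).
\end{IEEEproof}

\begin{proposition}\label{prop:jam}
For large $N$ and $p$ in the range \eqref{eq:range},
\begin{align*}
\sigma>\frac{\min\{N,pN^{3/2}\}}{2400}.
\end{align*}
\end{proposition}
\begin{IEEEproof}
Suppose instead that $\sigma\le\delta N/80$, so that $\E[T]\le2N$. Take $\tau$, $x_n$, $y_t$, and $W$ from Lemma~\ref{lem:fixed}, and put
\begin{align*}
f_t=\frac{y_t-\eta}p,\qquad\delta_t=\delta\phi(y_t),\qquad k_0=\frac1{\sqrt p\,\ln N}.
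\end{align*}
Note that $\delta_t=0$ outside $W$. By \eqref{eq:par}, both $1/k_0$ and $\sqrt p$ are $o(\eta)$.

\emph{1) Change of measure.} Let $P$ be the law of the threshold process. We define a law $Q$ by changing only the distributions of the thresholds, which remain independent. First, condition each $K_t$ on $K_t>k_0$. The excluded event has probability at most $p^2k_0^2=p/\ln^2N$.

Next, for $t\in W$, let $\pi_t$ be the conditional probability of $K_t\ge f_t$. Since $pf_t\ge1-\eta$, \eqref{eq:Ktail} gives $\pi_t\le2/e+o(1)\le3/4$. Multiply the conditional law by $1-\delta_t$ on $\{K_t\ge f_t\}$, and by $1+\delta_t\pi_t/(1-\pi_t)$ on the complement. This factor has mean $1$ and second moment
\begin{align*}
1+\frac{\delta_t^2\pi_t}{1-\pi_t}\le1+3\delta^2.
\end{align*}
By Lemma~\ref{lem:fixed}(b), \eqref{eq:par}, and $\tau\le2N$,
\begin{align}
\E_P\Big[\Big(\frac{dQ}{dP}\Big)^2\Big]\le\exp\Big(3\delta^2|W|+\frac{2\tau p}{\ln^2N}\Big)\le e^{pN/5}. \label{eq:chi}
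\end{align}

\emph{2) Thresholds under $Q$.} Let $Y_t=-\one\{K_t\ge f_t\}\ln(1-1/K_t)$. The products \eqref{eq:X} then satisfy $\ln(1/X_n)=\sum_{r_n<t\le\tau}Y_t$. Under $Q$,
\begin{align*}
0\le Y_t\le\Big(1+\frac1{k_0}\Big)\frac{\one\{K_t\ge f_t\}}{K_t}\le\frac2{k_0}.
\end{align*}
Let $j=\max\{1,\lceil f_t\rceil\}$. The original law satisfies
\begin{align*}
\E\Big[\frac{\one\{K\ge f_t\}}K\Big]&=pq^{j-1}\le pe^{-y_t+\eta+p},\\
\E\Big[\frac{\one\{K\ge f_t\}}{K^2}\Big]&=\sum_{k\ge j}\frac{p^2q^{k-1}}k\le pq^{j-1}\,\frac pq\ln\frac1p.
\end{align*}
With $b_t=p(1-\delta_t)e^{-y_t}$, it follows for large $N$ that
\begin{align*}
\E_Q[Y_t]\le e^{2\eta}b_t,\qquad\E_Q[Y_t^2]\le2p(\ln N)\,b_t.
\end{align*}
Put $\zeta=k_0/2$. Since $e^z\le1+z+z^2$ on $[0,1]$,
\begin{align*}
\ln\E_Q\big[e^{\zeta Y_t}\big]\le\zeta\big(e^{2\eta}+\sqrt p\big)b_t\le\zeta e^{3\eta}b_t=\zeta ag(y_t).
\end{align*}
Independence, Lemma~\ref{lem:fixed}(a), and Markov's inequality now give $Q[X_n<e^{-\eta}x_n]\le e^{-\zeta\eta}$. By \eqref{eq:par}, $\zeta\eta\ge N^{1/9}/(2\ln N)$. Hence, with $Q$-probability $1-o(1)$, we have $X_n\ge e^{-\eta}x_n$ for all $n$.

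\emph{3) The decoder under $Q$.} For such thresholds and every $t\le\tau$,
\begin{align*}
(1-\eta)\Big(\sum_{n\in A_t}X_n-\frac\eta p\Big)\ge e^{-3\eta}\sum_{n\in A_t}x_n-\frac\eta p=f_t.
\end{align*}
Thus Lemma~\ref{lem:low} applies with $h=\eta$ and $D=\eta/p$. Its failure probability $\tau e^{-\eta^2/p}$ is $o(1)$ by \eqref{eq:par}. Since $A_\tau=[1:N]$ and $1/p=o(N)$, Lemma~\ref{lem:fixed}(c) gives $f_\tau\ge2N/5+1$. Therefore the event $\mathcal J=\{|R_\tau|\ge2N/5+1\}$ has $Q[\mathcal J]\ge1/2$.

\emph{4) Return to $P$.} The Cauchy--Schwarz inequality and \eqref{eq:chi} give $P[\mathcal J]\ge e^{-pN/5}/4$. By Lemma~\ref{lem:rep} and \eqref{eq:drain},
\begin{align*}
\E[T]\ge P[\mathcal J]\,\frac{e^{2pN/5}}N\ge\frac{e^{pN/5}}{4N}.
\end{align*}
Since $pN\ge N^{1/4}$, this contradicts $\E[T]\le2N$ for large $N$.
\end{IEEEproof}

\section{Optimal Batch Allocation}\label{sec:opt}
\subsection{Lower Bound for Every Allocation}
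Recall the function $\psi$ from \eqref{eq:psi}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for large $N$, every $p\in(0,1)$ and every deterministic or random allocation satisfy
\begin{align*}
H\ge\frac{N+1}2+c\,\psi(N,p).
\end{align*}
\end{theorem}
\begin{IEEEproof}
Consider a deterministic allocation. We claim that $\sigma_1\ge c'\psi(N,p)$ for an absolute constant $c'>0$. For $p\ge N^{-1/4}$, Lemma~\ref{lem:large} with $\Gamma=2$ gives $\sigma_1>N\ge\psi(N,p)/2$. In the range \eqref{eq:range}, the claim follows from Lemma~\ref{lem:end} and Proposition~\ref{prop:jam}. Below that range, $pN^{3/2}\le8100(\ln N)/p$, so Lemma~\ref{lem:end} suffices.

Now let $n\le N/2+1$, and delete devices $1,\dots,n-1$. This does not increase $T$, and it leaves $N'\ge N/2$ devices. Applying the claim to the smaller system gives
\begin{align*}
\sigma_n\ge c'\psi(N',p)\ge c'\psi(N,p)/3.
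\end{align*}
The other slacks are nonnegative, so \eqref{eq:slack} proves the theorem with $c=c'/6$. For a random allocation, condition on the batch sizes and average.
\end{IEEEproof}

\subsection{Step-Wise and Random Allocations}
Put
\begin{align*}
\epsilon=2p\sqrt N+N^{-1/4},\qquad\Delta=\rho e^{9\epsilon}.
\end{align*}
The step-wise allocation with gap $\Delta$ is
\begin{align}
B_n=\frac BN+\Delta\Big(n-\frac{N+1}2\Big). \label{eq:sw}
\end{align}
This is the progression proposed in \cite{SongJeon}, with a gap slightly above the TDMA value $\rho$. Its uncoordinated counterpart, before the devices are renumbered, is
\begin{align}
B_n=\frac BN+N\Delta V_n, \label{eq:iid}
\end{align}
where the $V_n$ are independent and uniform on $[-1/2,1/2]$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for large $N$, $B\ge\rho N^2$, and $0<p\le1/(50\sqrt N)$, both \eqref{eq:sw} and \eqref{eq:iid} satisfy
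\begin{align*}
H\le\frac N2+C\,\psi(N,p).
\end{align*}
\end{theorem}
\begin{IEEEproof}
For large $N$ we have $2p\le\epsilon\le1/20$ and $e^{9\epsilon}<1.6$. Thus all batch sizes are positive, and the computing times lie in a fixed set of at most $2N$ consecutive integers. Let $\lambda=e^{-7\epsilon}$. Call the computing times \emph{regular} if, for all $\ell$, every set of $\ell$ consecutive integers contains at most $\lambda\ell+\epsilon/(2p)$ of them.

Under \eqref{eq:sw}, this count is at most $\lambda\ell+1$, so the times are regular. Under \eqref{eq:iid}, the count $Z$ is binomial with mean at most $e^{-9\epsilon}\ell$. Since $e^{2\epsilon}-1\le2\epsilon e^{2\epsilon}$, we have $\E[e^{2\epsilon Z}]\le e^{2\epsilon\lambda\ell}$, and hence
\begin{align*}
\Pr[Z>\lambda\ell+\epsilon/(2p)]\le e^{-\epsilon^2/p}.
\end{align*}
Regularity therefore fails with probability at most $4N^2e^{-\epsilon^2/p}$.

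Let $z=1/(p\sqrt N)$, and take $\tau$ as in Proposition~\ref{prop:wave}. Then
\begin{align*}
\tau-r_N&\le2+\frac{\ln N}{2p},\qquad\tau-r_1\le3N(1+z),\\
\frac{\epsilon^2}p&=4pN+4N^{1/4}+z,\qquad\kappa N\le2pN.
\end{align*}
Apply \eqref{eq:upper} to regular times and \eqref{eq:drain} to the others. This gives
\begin{align*}
\E[T]&\le\E[\tau]+\frac{1+\ln N}p\Big(e+13N^2(1+z)^2e^{-z-4N^{1/4}}\Big)\\
&\le\E[r_N]+O\Big(\frac{\ln N}p\Big),
\end{align*}
because $(1+z)^2e^{-z}$ is bounded. Finally,
\begin{align*}
r_N-\frac B{\rho N}\le e^{9\epsilon}\frac N2+1=\frac N2+O\big(pN^{3/2}+N^{3/4}\big).
\end{align*}
In the present range, $\psi(N,p)=(\ln N)/p+pN^{3/2}\ge N^{3/4}$. The theorem follows.
\end{IEEEproof}

\begin{remark}\label{rem:robust}
Theorem~\ref{thm:upper} remains true if each computing time is changed by at most $\sqrt N/2$ slots, in any way that does not depend on the transmission decisions. For regular times, the bound on each count rises by at most $\sqrt N\le\epsilon/(2p)$, so Proposition~\ref{prop:wave} still applies. The increase in $r_N$ is absorbed by $C\psi(N,p)$. For $\rho\ge1$, this also covers rounding the batch sizes to integers. \hfill$\lozenge$
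\end{remark}

\begin{corollary}\label{cor:main}
For $B\ge\rho N^2$, the infimum of the overhead over all allocations and all $p\in(0,1)$ is
\begin{align*}
\frac N2+\Theta\big(N^{3/4}\sqrt{\ln N}\big).
\end{align*}
This order is attainable if and only if $p=\Theta(N^{-3/4}\sqrt{\ln N})$.
\end{corollary}
\begin{IEEEproof}
Write $p=\alpha N^{-3/4}\sqrt{\ln N}$. If $p>N^{-1/2}$, then $\psi(N,p)\ge N$. Otherwise,
\begin{align*}
\psi(N,p)=(\alpha+1/\alpha)N^{3/4}\sqrt{\ln N}.
\end{align*}
Both claims now follow from Theorems~\ref{thm:lower} and~\ref{thm:upper}.
\end{IEEEproof}

\subsection{Comparison with Conventional Schemes}
We close with two simple bounds showing that the leading term $N/2$ requires both SIC and unequal batches.

\begin{proposition}\label{prop:compare}
The following hold uniformly in $p\in(0,1)$.
\begin{enumerate}
\item[(a)] If the server discards collided slots, as in \cite{SongJeon}, then every allocation has $H\ge(e/2-o(1))N$.
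\item[(b)] With SIC and equal batches, $H=\Omega(N\ln N/\ln\ln N)$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
(a) It suffices to consider deterministic allocations. Discarding slots cannot decrease $T$. If $p\ge(N/2)^{-1/4}$, apply Lemma~\ref{lem:large} with $\Gamma=6$ to devices $n,\dots,N$. This gives $\E[T]-r_n>3N$ for $n\le N/2+1$, so $H\ge3N/2$. For smaller $p$, each slot delivers a packet with conditional probability at most $\max_ms_m\le1/(eq)$. At least $N-n+1$ deliveries occur after slot $r_n$, so $\E[T]-r_n\ge eq(N-n+1)$. Averaging over $n$ proves the claim.

(b) Shift the common computing time to $0$, so that $H\ge\E[T]$. If $pN\le4\ln\ln N$, then Lemma~\ref{lem:end} gives the claim. Otherwise, \eqref{eq:Ktail} gives
\begin{align*}
\Pr[K\ge N/2]=O\Big(\frac{\ln\ln N}{\ln^2N}\Big).
\end{align*}
The first $\lceil N/2\rceil$ removals of the threshold process require that many slots with $K_t\ge N/2$. By Markov's inequality, the first $\lfloor N\ln N\rfloor$ slots contain that many with probability $o(1)$. Hence $\E[T]\ge(1-o(1))N\ln N$.
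\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
We determined how close fixed-probability random access can come to TDMA in the batch allocation problem of Song and Jeon when the server uses SIC. Spreading the computing times lets the decoder recover almost one update per slot, even when the devices choose their batches independently. The remaining loss is of order $N^{3/4}\sqrt{\ln N}$ slots per iteration, and no allocation or choice of $p<1$ reduces this order. It balances the wait for the last devices, $(\ln N)/p$, against the slack $pN^{3/2}$ needed to make a jammed decoder sufficiently rare.

The results are asymptotic and assume ideal cancellation. We have not determined the constant in the second-order term. The lower bound does not cover transmission probabilities that vary over time, or receivers that decode several collided slots jointly.

\end{document}
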